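# One-Bit Autoencoders for Correlated Gaussian Sources: Optimal Risk and Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-layer autoencoders that compress a Gaussian vector with arbitrary covariance $\Sigma$ into $n$ bits and decode it linearly. Shevchenko, Kögler, Hassani and Mondelli derived a water-filling lower bound on the risk for tied weights, and conjectured that it holds for all weights. They also observed that gradient methods reach the bound, but proved this only for white sources with no more neurons than dimensions. We prove their conjecture, and then analyze the landscape of the tied objective. For every dimension, number of neurons and covariance, every local minimum is within $K\|\Sigma\|$ of the bound, where $K$ is an absolute constant. Thus the total excess risk is comparable to the variance of a single principal component, and this order cannot be improved. Tied gradient flow attains the same guarantee from almost every initialization. In contrast, the untied objective has local minima that are no better than one neuron. The proof uses plane rotations that move energy between neurons.

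**Index Terms:** Autoencoders, one-bit compression, optimization landscape, Givens rotations, tight frames.

## I. Introduction

Lossy compression is one of the main uses of autoencoders. With linear activations the theory is classical: the optimal network performs PCA and has no spurious local minima [3]. However, a linear code is not a finite string of bits. The simplest network that produces one applies a sign to each encoder output. The nonlinearity makes it useful to have more neurons than dimensions, and it makes the risk depend on the angle between every two neurons. PCA is then no longer optimal.

The theory of this model is due to Shevchenko, Kögler, Hassani and Mondelli [2]. For white Gaussian sources they found the optimal risk at every rate, asymptotically for rates above one. They also proved that gradient methods attain it at low rates, where there are no more neurons than dimensions. For correlated sources they proved a water-filling lower bound under weight tying, and matched it asymptotically when the spectrum consists of blocks of equal eigenvalues. On the basis of experiments, they conjectured that the bound holds without tying [2, Sec. 5]. The success of training for correlated sources, and at rates above one, was supported only numerically. Related works treat the dynamics of narrow nonlinear autoencoders [4] and the compression of sparse data [5].

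Our starting point is a different problem. Zalcberg and Wiesel [1] showed that Fair PCA with orthogonal targets has no spurious local optima. They use small Givens rotations to pass energy between targets, deduce that a local optimum must be balanced, and recover its value from a trace identity. We apply this plan to neurons. An exact statement is too much to expect here, because a rotation also changes the nonlinear interactions. We show that these changes, summed over all the rotations, have a favorable sign up to a dimension-free error.

The main contribution is a landscape theorem: all local minima of the tied one-bit autoencoder are within $K\|\Sigma\|$ of the water-filling bound. No assumption is made on the rate, the dimension or the spectrum. We also prove the conjectured bound for untied weights, so the comparison is with the best of all two-layer networks. Finally, we show that tied gradient flow almost surely converges to a point with the same guarantee. For bounded $\|\Sigma\|$, its excess risk per coordinate in dimension $d$ is $O(1/d)$.

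### Notations

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $t_\pm=\max(\pm t,0)$. The set $\mathcal B$ consists of the $n\times d$ matrices $B$ with unit rows $b_1,\dots,b_n$, and is viewed as a product of spheres. We put $\rho_{ij}=\langle b_i,b_j\rangle$, $\Pi_i=I-b_ib_i^T$ and $r=\min(n,d)$. Sums over $i\ne j$ run over ordered pairs. The value of the constant $K$ may change from line to line.

## II. Problem formulation

Let $x=Dg$, where $g\sim N(0,I_d)$ and $D=\Sigma^{1/2}$ has eigenvalues $D_1\ge\dots\ge D_d>0$. The autoencoder problem is

$$
\text{AE:}\qquad \inf_{A\in\mathbb R^{d\times n},\,B\in\mathcal B}\ R(A,B),\qquad R(A,B)=\mathbb E\|x-A\,\sigma(Bg)\|^2 .
$$

As in [2], the encoder is written in whitened coordinates with unit rows. For the sign activation this loses no generality.

Throughout, $\sigma$ is odd, nonlinear and correlated with its input. We scale it so that $\mathbb E[g_1\sigma(g_1)]=1$, and assume $\mathbb E\,\sigma(g_1)^2=1+\lambda<\infty$. The **one-bit case** is $\sigma=\sqrt{\pi/2}\,\mathrm{sign}$, for which $\lambda=\pi/2-1$.

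The Hermite expansion of $\sigma$ gives

$$
\mathbb E\,\sigma(b_i^Tg)\sigma(b_j^Tg)=\rho_{ij}+\sum_{\ell=3,5,\dots}\alpha_\ell\rho_{ij}^\ell,\qquad \alpha_\ell\ge0,\quad\sum_\ell\alpha_\ell=\lambda .
$$

In the one-bit case this kernel is $\arcsin\rho_{ij}$. If $a_i$ are the columns of $A$, then

$$
R(A,B)=\|D-AB\|_F^2+\sum_\ell\alpha_\ell\sum_{i,j}\langle a_i,a_j\rangle\rho_{ij}^\ell. \tag{1}
$$

The benchmark is the convex program

$$
\text{WF:}\qquad R^*=\min_{w\ge0,\ w_k=0\ (k>r)}J(w),\qquad J(w)=\sum_{k=1}^d(D_k-w_k)^2+\frac\lambda n\Big(\sum_{k=1}^d w_k\Big)^2 .
$$

Its solution is $w_k^*=(D_k-\theta^*)_+$ for $k\le r$, where the water level is determined by $\theta^*=\frac\lambda n\sum_kw_k^*$. Substitution yields

$$
R^*=\operatorname{Tr}\Sigma-\sum_{k\le r}D_k(D_k-\theta^*)_+ . \tag{2}
$$

This is the bound of [2], which is written there per coordinate and with equal eigenvalues grouped together.

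We address two questions. Can an untied network beat $R^*$? Can a gradient method reach $R^*$ for general $\Sigma$ and $n$?

## III. Algorithm

We train the tied model $A=\beta B^T$, where $\beta$ is a scalar. Define $h(t)=\sum_\ell\alpha_\ell t^{\ell+1}$ and $W=\beta B^TB$. By (1), the problem becomes

$$
\text{T-AE:}\qquad\min_{\beta,\ B\in\mathcal B}\ F(\beta,B),\qquad F=\|D-W\|_F^2+\frac\lambda n(\operatorname{Tr}W)^2+\Phi,\qquad \Phi=\beta^2\sum_{i\ne j}h(\rho_{ij}). \tag{3}
$$

The best scalar for a given encoder is

$$
\beta(B)=\frac{\sum_ib_i^TDb_i}{\sum_{i,j}\big(\rho_{ij}^2+h(\rho_{ij})\big)}>0 .
$$

The next result proves the conjecture of [2]. It shows that a tied network whose risk is close to $R^*$ is also close to optimal for AE.

**Proposition 1.** *For all $A\in\mathbb R^{d\times n}$ and $B\in\mathcal B$, we have $R(A,B)\ge R^*$.*

*Proof.* Choose an orthogonal $O$ with $\operatorname{Tr}(OAB)=\|AB\|_*$. For $\ell=2q+1$, consider the square matrix

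$$
Z=\sum_{i=1}^n\big(Oa_i\otimes b_i^{\otimes q}\big)\big(b_i^{\otimes(q+1)}\big)^T .
$$

Its rank is at most $n$, and its trace is $\sum_i\langle Oa_i,b_i\rangle=\|AB\|_*$. Therefore

$$
\sum_{i,j}\langle a_i,a_j\rangle\rho_{ij}^\ell=\|Z\|_F^2\ge\frac{(\operatorname{Tr}Z)^2}{n}=\frac{\|AB\|_*^2}{n}.
$$

Now (1) gives $R\ge\|D-AB\|_F^2+\frac\lambda n\|AB\|_*^2$. By von Neumann's trace inequality, this is at least $J$ evaluated at the singular values of $AB$. At most $r$ of these are nonzero. ∎

The rank–trace step is the mechanism behind Khare's bound for Schur products [6], which is also used in [2]. Here we apply it to the whole matrix $AB$ at once, and no tying is needed.

**Algorithm 1: T-AE via gradient flow**

> **Input:** $D$, $n$.
> 1. Draw the rows of $B(0)$ independently and uniformly from the unit sphere.
> 2. Follow $\dot b_i=-\Pi_i\nabla_{b_i}F(\beta,B)$, evaluated at $\beta=\beta(B)$, to its limit.
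> 3. **Return** $B$ and $A=\beta(B)B^T$.

For $\Sigma=I$ and $n\le d$, this is the tied flow analyzed in [2].

**Relation to other landscape results:** Without $\Phi$, and with $D=I$, problem (3) reduces to minimizing the frame potential, whose local minima are global [7]. A squared nuclear norm and the balancing of neurons by rotations also arise in linear dropout networks [8]. Neither setting has the interaction $\Phi$, whose derivatives are unbounded in the one-bit case. We borrow three further devices: the eigenvalue ordering argument of [9], the rank deficiency test for factorized semidefinite programs [10], and the idea of summing the Hessian over many directions to obtain approximate optimality [11].

## IV. Analysis – the tied landscape

We call $B\in\mathcal B$ *second-order stationary* if, with $\beta=\beta(B)$ held fixed, the Riemannian gradient of $F(\beta,\cdot)$ vanishes at $B$ and its Riemannian Hessian is positive semidefinite. Two conditions are needed.

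- **A1:** There is $\kappa>0$ such that $(1-t^2)h''(t)\le\kappa\,\big(t^2+th'(t)\big)$ for $|t|<1$.
- **A2:** No two rows of $B$ are parallel, or $h$ is a polynomial.

Condition A2 ensures that $F$ is smooth near $B$. Condition A1 holds in the one-bit case with $\kappa=2$. Indeed, there $h(t)=t\arcsin t-t^2$, and

$$
(1-t^2)h''(t)-th'(t)=2\sqrt{1-t^2}-2+4t^2-t\arcsin t\le2t^2 .
$$

All constants below depend only on $\lambda$ and $\kappa$, so in the one-bit case they are absolute.

**Proposition 2.** *Under A1–A2, every second-order stationary $B$ satisfies*

$$
R^*\le F(\beta(B),B)\le R^*+K\|\Sigma\| .
$$

*Proof.* The lower bound is Proposition 1. For the upper bound, let $w_1\ge w_2\ge\dots$ be the eigenvalues of $W$, padded with zeros, and set

$$
T=\operatorname{Tr}W=n\beta,\qquad\theta=\lambda\beta,\qquad\delta_k=D_k-w_k-\theta,\qquad\omega=\max(D_1,w_1).
$$

The number $\delta_k$ is the deviation of mode $k$ from the water level $\theta$. Next, put $M=D-W$ and $m_i=b_i^TMb_i$. Define a symmetric matrix $C$ and numbers $p_i,P\ge0$ by

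$$
C_{ij}=\tfrac\beta2h'(\rho_{ij})\ \ (i\ne j),\qquad p_i=\sum_{j\ne i}C_{ij}\rho_{ij},\qquad C_{ii}=m_i-p_i,\qquad P=\beta\sum_ip_i .
$$

Since $th'(t)\ge4h(t)$, we have $P\ge2\Phi$. We use three lemmas, which are proved in the appendices.

**Lemma 1.** *There is an orthonormal basis $(u_k)$ of $\mathbb R^d$ with $Du_k=D_ku_k$ and $Wu_k=w_ku_k$, and $\|W\|_F^2\le D_1T$. There are also an orthonormal basis $(\xi_k)$ of $\mathbb R^n$ and numbers $c_k$ with*

$$
\beta BB^T\xi_k=w_k\xi_k,\qquad C\xi_k=(\theta+c_k)\xi_k .
$$

*For $k\le r$ we have $\delta_k\le c_k$, with equality if $w_k>0$. Moreover,*

$$
\sum_{k=1}^nc_k(\beta-w_k)=-P. \tag{4}
$$

**Lemma 2.** $\ \sum_{k=1}^d(\delta_k-\beta)_+^2\le K\omega D_1$.

**Lemma 3.** *If $w_1\le T/4$, there are numbers $e_k\ge0$ such that, for all $k\le n$ and $|\tau|\le1$,*

$$
0\le c_k\big[\beta(1-\tau)^2-w_k(1+\tau)^2\big]+24\tau^2\beta w_k+e_k, \tag{5}
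$$

*and, for a constant $K_1$,*

$$
\sum_ke_k\le K_1\Big(\omega D_1+\frac{w_1}{T}P\Big). \tag{6}
$$

Lemma 3 is the analogue of the balancing step in [1]. At $\tau=0$, it comes from a Givens rotation of $\mathbb R^n$ in the plane spanned by one neuron and the mode $\xi_k$. Such a rotation leaves $W$ unchanged until the rows are renormalized, and on average it reduces large correlations. For $\tau\ne0$ the two halves of the rotation have different speeds, and the move also transfers energy between modes.

*Reduction to the deviations.* By Lemma 1, $F=J(w)+\Phi$. Replacing $\frac\lambda n(\sum_kw_k^*)^2$ by its tangent at $T$ gives

$$
J(w)-R^*\le\sum_{k\le r}\Big[\delta_k^2-(D_k-\theta-w^*_k)^2\Big]\le\sum_{k\le r}\Big[\delta_k^2-(\delta_k+w_k)_-^2\Big].
$$

Define

$$
\psi_k=\begin{cases}\min(\delta_k^2,\,2w_k|\delta_k|)&\delta_k<0,\\ \min(\delta_k,\beta)^2&\delta_k\ge0.\end{cases}
$$

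The $k$th summand above is at most $\psi_k$ if $\delta_k<0$, and at most $2\psi_k+2(\delta_k-\beta)_+^2$ otherwise. Hence Lemma 2 yields

$$
F-R^*\le\Phi+2\sum_{k\le r}\psi_k+K\omega D_1. \tag{7}
$$

Let $K_0=\max(4,2K_1)$. We distinguish two cases.

*Case $T\ge K_0w_1$.* Put $E_k=c_k(\beta-w_k)+e_k$. By (5) at $\tau=0$, each $E_k$ is nonnegative. By (4) and (6),

$$
\sum_kE_k+\frac P2\le K_1\omega D_1. \tag{8}
$$

In particular, $\Phi\le K_1\omega D_1$. Now take $\tau=t\,\mathrm{sign}(c_k)$ in (5), where $0\le t\le1$. Using $4\beta w_k\le(\beta+w_k)^2$, we get

$$
E_k\ge t|c_k|(\beta+w_k)-6t^2(\beta+w_k)^2 .
$$

The choice $t=\min\{1,|c_k|/(12(\beta+w_k))\}$ gives

$$
24E_k\ge\min\big\{c_k^2,\ 12|c_k|(\beta+w_k)\big\}.
$$

For $k\le r$, the right side is at least $\psi_k$. Indeed, if $\delta_k\ge0$ then $\delta_k\le c_k$. If $\delta_k<0$, then either $\delta_k=c_k$, or $w_k=0$ and $\psi_k=0$. Thus (7) and (8) imply $F-R^*\le K\omega D_1$.

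*Case $T<K_0w_1$.* From $w_1^2\le D_1T$ we get $w_1\le K_0D_1$ and $T\le K_0^2D_1$. We also have $\Phi\le\lambda T^2$ and

$$
\sum_{k\le r}\psi_k\le n\beta^2+2T(w_1+\theta)\le(3+2\lambda)T^2 .
$$

Again, (7) gives $F-R^*\le K\omega D_1$.

*Bounding $\omega$.* If $w_1>D_1$, replacing $w_1$ by $D_1$ lowers $J$ by at least $(w_1-D_1)^2$. Therefore

$$
(\omega-D_1)^2\le J(w)-R^*\le K\omega D_1,
$$

which forces $\omega\le(K+2)D_1$. Since $D_1^2=\|\Sigma\|$, the proof is complete. ∎

In the one-bit case, nearly parallel neurons repel each other. This makes A2 automatic, both at local minima and along the flow.

**Proposition 3.** *In the one-bit case there is an absolute constant $K$ such that the following hold for all $d\ge2$, $n\ge1$ and $\Sigma\succ0$.*

1. *Every local minimizer of T-AE has risk at most $R^*+K\|\Sigma\|$.*
2. *For almost every $B(0)$, the flow in Algorithm 1 exists for all time and converges. Its limit has risk at most $R^*+K\|\Sigma\|$.*

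*Proof.* See Appendix D. ∎

One may ask whether the untied objective has an equally good landscape. It does not. The construction duplicates a neuron, in the spirit of [12].

**Proposition 4.** *In the one-bit case, for every $n\ge2$, AE has a local minimizer with risk $\operatorname{Tr}\Sigma-\frac2\pi\|\Sigma\|$. This is the optimal risk with a single neuron.*

*Proof.* See Appendix E. ∎

For $\Sigma=I$ and $n=d$, the excess risk of this point is $\frac2\pi(d-1)$, whereas every tied local minimum has excess risk at most $K$.

Proposition 2 also determines the optimal risk for activations that violate A1.

**Corollary 1.** *For every odd activation as in Section II,*

$$
R^*\le\inf_{A,B}R(A,B)\le\min_{\beta,B}F(\beta,B)\le R^*+K_\lambda\|\Sigma\|,
$$

*where $K_\lambda$ depends only on $\lambda$.*

*Proof.* Since $h(t)\le\lambda t^4$, the function $F$ is bounded above by the tied objective of the activation with $\alpha_3=\lambda$. That objective satisfies A2, and A1 with $\kappa=12\lambda$. Apply Proposition 2 to its global minimizer. ∎

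We close with the geometry of the learned encoder. Recall that unit vectors $b_1,\dots,b_n$ form a *tight frame* if $B^TB$ is a multiple of the identity [7].

**Corollary 2.** *The points in Proposition 3 satisfy*

$$
\sum_k(w_k-w_k^*)^2+\frac{\beta^2}6\sum_{i\ne j}\rho_{ij}^4\le K\|\Sigma\| .
$$

*In particular, if $\Sigma=I$ and $n\ge d$, then $\big\|\beta B^TB-\frac{n}{n+\lambda d}I\big\|_F^2\le K$.*

*Proof.* Strong convexity gives $J(w)-R^*\ge\|w-w^*\|^2$. Also, $h(t)\ge t^4/6$ and $F=J(w)+\Phi$. ∎

Training therefore produces a frame with small correlations and nearly the water-filling spectrum. For white sources and $n\ge d$, the frame is nearly tight.

## V. Examples

We illustrate the one-bit results with three cases that can be computed in closed form.

### A. White sources

For $\Sigma=I$ and $n\ge d$, formula (2) gives $R^*=\lambda d^2/(n+\lambda d)$. Algorithm 1 reaches the per-coordinate risk

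$$
\frac{\lambda}{n/d+\lambda}+O(1/d),
$$

uniformly over all rates $n/d\ge1$.

### B. Comparison with PCA

Let $n=d$, and suppose that $D_d\ge(1-\frac2\pi)\operatorname{Tr}D/d$, so that no mode lies below the water level. Then

$$
R^*=\Big(1-\frac2\pi\Big)\frac{(\operatorname{Tr}D)^2}{d}.
$$

Keeping the sign of each principal component gives $(1-\frac2\pi)\operatorname{Tr}D^2$ instead. If half of the $D_k$ equal $2$ and half equal $1$, the per-coordinate risks are about $0.818$ and $0.908$. For large $d$, every tied local minimum beats quantized PCA.

### C. Sharpness of the error term

Let $\Sigma=I$. The output depends only on the direction of $g$, so $R\ge\operatorname{Var}\|g\|$ for every $n$. We have $\operatorname{Cov}(\|g\|,\|g\|^2)=\mathbb E\|g\|$ and $\operatorname{Var}\|g\|^2=2d$. Cauchy–Schwarz then gives

$$
\operatorname{Var}\|g\|\ge\frac d{2d+1}\ge\frac13 .
$$

On the other hand, $R^*\to0$ as $n\to\infty$. Thus a gap of order $\|\Sigma\|$ above $R^*$ is unavoidable in every dimension.

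## VI. Conclusion

We proved that the water-filling bound holds for all two-layer autoencoders with an odd activation, and that it is accurate up to a multiple of $\|\Sigma\|$. For one-bit codes, every tied local minimum and almost every tied gradient trajectory achieves this accuracy.

The guarantee is additive, so it is informative when the optimal risk is large compared with $\|\Sigma\|$. We have not optimized $K$, and we give no convergence rate. Our training result concerns the tied model. Proposition 4 rules out the same landscape statement for untied weights, but it remains open whether randomly initialized untied training avoids the bad minima for general $\Sigma$.

## Appendix A: Proof of Lemma 1

We first record the stationarity conditions, which are also used in Appendices B and C.

**Stationarity in $\beta$.** The equation $\partial_\beta F=0$ reads

$$
\operatorname{Tr}(MW)=\beta\sum_im_i=\theta T+\Phi .
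$$

In particular $\operatorname{Tr}(MW)\ge0$, so $\|W\|_F^2\le\operatorname{Tr}(DW)\le D_1T$. Since $P\ge2\Phi$, we also obtain

$$
\sum_im_i\ge n\theta,\qquad\operatorname{Tr}C\le n\theta-\frac{P}{2\beta}. \tag{9}
$$

Note that $\|M\|\le\omega$.

**Stationarity in $B$.** The Euclidean gradient is $\nabla_{b_i}F=4\beta\big(\sum_{j\ne i}C_{ij}b_j-Mb_i\big)$. It must be parallel to $b_i$, which is equivalent to

$$
CB=BM. \tag{10}
$$

**The Hessian.** Let $V$ have rows $v_i\perp b_i$, and move each $b_i$ along the geodesic with velocity $v_i$. Then $\ddot b_i=-\|v_i\|^2b_i$. Differentiating (3) twice gives

$$
\frac{\ddot F}{4\beta}=\frac\beta2\|V^TB+B^TV\|_F^2+q(V)+\frac\beta4\sum_{i\ne j}h''(\rho_{ij})\big(\langle v_i,b_j\rangle+\langle v_j,b_i\rangle\big)^2,
$$

where

$$
q(V)=\operatorname{Tr}(V^TCV)-\operatorname{Tr}(VMV^T).
$$

Since $h''\ge0$, the matrices

$$
H_i=\beta\sum_{j\ne i}h''(\rho_{ij})\,\Pi_ib_jb_j^T\Pi_i,\qquad H=\sum_iH_i
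$$

are positive semidefinite. Using $(a+b)^2\le2a^2+2b^2$, second-order stationarity implies

$$
0\le\frac\beta2\|V^TB+B^TV\|_F^2+q(V)+\sum_iv_i^TH_iv_i. \tag{11}
$$

By A1,

$$
\beta\operatorname{Tr}H=\beta^2\sum_{i\ne j}(1-\rho_{ij}^2)h''(\rho_{ij})\le\kappa\big(\|W\|_F^2+2P\big)\le\kappa(D_1T+2P). \tag{12}
$$

**The basis $(u_k)$.** By (10), $WM=\beta B^TCB$ is symmetric. Hence $W$ commutes with $D$. Take two vectors from a common eigenbasis, with eigenvalue pairs $(D_a,w_a)$ and $(D_b,w_b)$. Rotating all rows of $B$ by an angle $\varphi$ in their plane changes $F$ by

$$
2(D_a-D_b)(w_a-w_b)\sin^2\varphi .
$$

The product must be nonnegative, so both spectra can be sorted simultaneously.

**The basis $(\xi_k)$.** For $w_k>0$, put $\xi_k=\sqrt{\beta/w_k}\,Bu_k$. These vectors are orthonormal, and (10) gives $C\xi_k=(D_k-w_k)\xi_k$. Thus $c_k=\delta_k$. Their orthogonal complement is $\ker B^T$, which is invariant under $C$. Complete the basis with eigenvectors of $C$ in this complement.

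If $k\le r$ and $w_k=0$, then $Bu_k=0$, so $V=\xi_ku_k^T$ is tangent. The first and last terms in (11) vanish, and we are left with $\theta+c_k-D_k\ge0$. This is $\delta_k\le c_k$.

Finally,

$$
\sum_kc_k(\beta-w_k)=\beta(\operatorname{Tr}C-n\theta)-\big(\operatorname{Tr}(MW)-\theta T\big)=\beta\sum_i(C_{ii}-m_i)=-P.\qquad∎
$$

## Appendix B: Proof of Lemma 2

Fix $k\le d$. Put $\mu=D_k-w_k$ and $\gamma_i=\langle u_k,b_i\rangle$, so that $\beta\sum_i\gamma_i^2=w_k$.

Let $V$ have $i$th row $\Pi_iu_k$ and all other rows zero. The first term in (11) is at most $\beta$, and the last equals $u_k^TH_iu_k$. The middle term is

$$
q(V)=C_{ii}-\mu+\gamma_i^2(2\mu-2m_i+p_i)\le C_{ii}-\mu+\gamma_i^2(4\omega+p_i). \tag{13}
$$

Sum over $i$, multiply by $\beta$, and use (9). This gives

$$
T(\delta_k-\beta)\le4\omega w_k+\pi_k-\frac P2,\qquad\pi_k=\beta\sum_ip_i\langle u_k,b_i\rangle^2+\beta u_k^THu_k\ge0 .
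$$

By (12), $\sum_k\pi_k\le\Lambda$, where $\Lambda=(1+2\kappa)P+\kappa D_1T$. Write $t_k=\pi_k/\Lambda$, so that $\sum_kt_k\le1$.

At most $2+4\kappa$ indices have $t_k>1/(2+4\kappa)$. For these we use $\delta_k\le D_1$. For all other indices, $\pi_k-P/2\le\kappa D_1Tt_k$, and therefore

$$
\delta_k-\beta\le\frac{4\omega w_k}T+\kappa D_1t_k .
$$

It follows that

$$
\sum_k(\delta_k-\beta)_+^2\le(2+4\kappa+2\kappa^2)D_1^2+32\,\omega^2\,\frac{\|W\|_F^2}{T^2}.
$$

The last ratio is at most $\min(1,D_1/T)$. This is at most $D_1/\omega$, because $\omega\le\max(D_1,T)$. ∎

## Appendix C: Proof of Lemma 3

Let $S=B^TB$ and $G=BSB^T=(BB^T)^2$. Then

$$
\operatorname{Tr}S=n,\qquad 1\le\|S\|=\frac{nw_1}{T}\le\frac n4,\qquad G_{ll}\le\|S\|,\qquad\operatorname{Tr}G=\|S\|_F^2 .
$$

Fix $k$. Write $\zeta=\xi_k$, with entries $\zeta_i$, and set $c=c_k$, $\mu=\theta+c$, $s=w_k/\beta$ and $z=B^T\zeta$. By Lemma 1 and (10),

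$$
\|z\|^2=s,\qquad\langle z,b_i\rangle=s\zeta_i,\qquad Mz=\mu z .
$$

If $s>0$, then $|\mu|\le\omega$.

For each $i$, define two tangent directions:

- $X_i$ has $i$th row $\Pi_iz$, and all its other rows are zero.
- $Y_i$ has $l$th row $\zeta_l\Pi_lb_i$ for every $l$. In particular, its $i$th row is zero.

We apply (11) to $V_i=(1+\tau)X_i-(1-\tau)Y_i$ and sum over $i$. There are five contributions.

**1) The term $q(X_i)$.** It vanishes if $s=0$. Otherwise $z=\sqrt s\,u_k$, and (13) and (9) give

$$
\sum_iq(X_i)\le-nsc+s^2\sum_i\zeta_i^2(4\omega+p_i).
$$

**2) The term $q(Y_i)$.** We have

$$
\sum_iq(Y_i)=\sum_{l,j}C_{lj}\zeta_l\zeta_j\operatorname{Tr}(\Pi_l\Pi_jS)-\sum_l\zeta_l^2\operatorname{Tr}(M\Pi_lS\Pi_l),
$$

where

$$
\operatorname{Tr}(\Pi_l\Pi_jS)=n-G_{ll}-G_{jj}+\rho_{lj}G_{lj},
$$

$$
\operatorname{Tr}(M\Pi_lS\Pi_l)=\sum_im_i-2b_l^TMSb_l+m_lG_{ll}.
$$

For $l\ne j$ we have $C_{lj}\rho_{lj}\ge0$, and $2|G_{lj}\zeta_l\zeta_j|\le G_{ll}\zeta_l^2+G_{jj}\zeta_j^2$ because $G\succeq0$. Hence

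$$
\sum_{l,j}C_{lj}\rho_{lj}G_{lj}\zeta_l\zeta_j\le\sum_l(C_{ll}+p_l)G_{ll}\zeta_l^2=\sum_lm_lG_{ll}\zeta_l^2 .
$$

This cancels the corresponding term in the second sum. Since $M$ and $S$ commute, $b_l^TMSb_l\le\omega G_{ll}$. With $\Gamma=\sum_l\zeta_l^2G_{ll}$, the relation $C\zeta=\mu\zeta$ and (9) now give

$$
\sum_iq(Y_i)\le nc+2(\omega-\mu)\Gamma. \tag{14}
$$

If $\mu\ge-\omega$, this is at most $nc+4\omega\Gamma$. We treat the other case below.

**3) The cross term.** Let $q(\cdot,\cdot)$ be the symmetric bilinear form of $q$. Since $X_i$ and $Y_i$ have no nonzero row in common,

$$
q(X_i,Y_i)=\sum_{l\ne i}C_{il}\zeta_l\langle\Pi_iz,\Pi_lb_i\rangle=-s\sum_{l\ne i}C_{il}\rho_{il}\,\zeta_l(\zeta_l-\rho_{il}\zeta_i).
$$

Therefore $\big|\sum_iq(X_i,Y_i)\big|\le2s\sum_lp_l\zeta_l^2$.

**4) The change in $W$.** With $N_i=\sum_l\zeta_l\rho_{il}b_lb_l^T$,

$$
V_i^TB+B^TV_i=2\tau(zb_i^T+b_iz^T)-2(1+\tau)s\zeta_ib_ib_i^T+2(1-\tau)N_i .
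$$

Consequently,

$$
\frac\beta2\sum_i\|V_i^TB+B^TV_i\|_F^2\le24\beta\Big(n\tau^2s+s^2+\sum_i\|N_i\|_F^2\Big).
$$

**5) The curvature of $h$.** The last term of (11), summed over $i$, is at most

$$
4z^THz+4\sum_l\zeta_l^2\operatorname{Tr}(SH_l).
$$

**Combining the bounds.** Define

$$
\begin{aligned}
\mathcal E_k={}&4s^2\sum_i\zeta_i^2(4\omega+p_i)+16\omega\Gamma+4s\sum_lp_l\zeta_l^2\\
&+24\beta\Big(s^2+\sum_i\|N_i\|_F^2\Big)+4z^THz+4\sum_l\zeta_l^2\operatorname{Tr}(SH_l),
\end{aligned}
$$

and put $e_k=2\beta\mathcal E_k/n\ge0$. If $\mu\ge-\omega$, the five bounds give

$$
0\le nc\big[(1-\tau)^2-s(1+\tau)^2\big]+24\beta n\tau^2s+\mathcal E_k .
$$

Multiplying by $\beta/n$ proves (5).

If $\mu<-\omega$, then $s=0$ and $c\le\mu<0$. Since $\Gamma\le\|S\|\le n/4$, the right side of (14) is at most $nc/2+2\omega\Gamma$. Thus $0\le\frac12nc(1-\tau)^2+\mathcal E_k$, which again gives (5).

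**Summing the errors.** The vectors $\xi_k$ form an orthonormal basis. Summing over $k$ therefore gives

$$
\sum_ks^2=\sum_k\Gamma=\sum_k\sum_i\|N_i\|_F^2=\|S\|_F^2,
$$

$$
\sum_ks^2\zeta_i^2=G_{ii},\qquad\sum_ks\zeta_l^2=\sum_k\zeta_l^2=1,\qquad\sum_kzz^T=S .
$$

Since $1\le\|S\|$ and $\beta\le w_1\le\omega$, it follows that

$$
\sum_ke_k\le K\Big[\omega\,\frac{\beta\|S\|_F^2}n+\frac{\|S\|}n\big(P+\beta\operatorname{Tr}H\big)\Big].
$$

Here $\beta\|S\|_F^2/n=\|W\|_F^2/T\le D_1$ and $\|S\|/n=w_1/T$. Substituting (12) proves (6). ∎

## Appendix D: Proof of Proposition 3

In the one-bit case,

$$
F=\operatorname{Tr}\Sigma-2\beta\sum_ib_i^TDb_i+\beta^2\sum_{i,j}\rho_{ij}\arcsin\rho_{ij}.
$$

For unit vectors $b,b'$ at angle $a\in[0,\pi]$, write

$$
\langle b,b'\rangle\arcsin\langle b,b'\rangle=\varphi(a)-\|b-b'\|-\|b+b'\|, \tag{15}
$$

where

$$
\varphi(a)=\big(\tfrac\pi2-a\big)\cos a+2\sin\tfrac a2+2\cos\tfrac a2 .
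$$

The function $\varphi$ is smooth, and $\varphi'(0)=\varphi'(\pi)=0$. As a function of $b$ on the sphere, its Hessian eigenvalues $\varphi''(a)$ and $\varphi'(a)\cot a$ are bounded. Its gradient is therefore Lipschitz, uniformly in $b'$, and vanishes at $b=\pm b'$.

**Local minima.** A local minimizer has $\beta=\beta(B)>0$. Suppose that $b_i=\pm b_j$ for some $j\ne i$, and move $b_i$ by the angles $\pm\epsilon$ along a great circle. By (15), the two resulting changes in $F$ sum to at most $-4\beta^2|\epsilon|+O(\epsilon^2)$, which contradicts minimality. Hence A2 holds, the point is second-order stationary, and Proposition 2 applies.

**The flow avoids collisions.** Let $\Omega\subset\mathcal B$ be the set where no two rows are parallel. It is open and has full measure. Start the flow in $\Omega$, and consider the $2n$ distinct points $\mathcal Y=\{\pm b_j\}$. Put $\nu(v)=v/\|v\|$.

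For distinct unit vectors $y,y'$, the projection of $\nu(y-y')$ onto $y^\perp$ equals

$$
\nu(y-y')-\tfrac12\|y-y'\|\,y .
$$

This vanishes when $y'=-y$, and its second term is Lipschitz in $y$. By (15), every $y\in\mathcal Y$ therefore obeys

$$
\dot y=\mathcal G_t(y)+2\beta^2\sum_{y'\in\mathcal Y\setminus\{y\}}\nu(y-y').
$$

The field $\mathcal G_t$ is common to all the points. It is $L$-Lipschitz with $L$ independent of time, since by compactness $\beta(B)$ lies in a fixed interval $[\beta_-,\beta_+]\subset(0,\infty)$.

The map $\nu$ is the gradient of a convex function, so

$$
\big\langle\nu(y_1-y')-\nu(y_2-y'),\,y_1-y_2\big\rangle\ge0 .
$$

Thus, for distinct $y_1,y_2\in\mathcal Y$,

$$
\frac d{dt}\|y_1-y_2\|\ge4\beta_-^2-L\|y_1-y_2\| .
$$

Each distance stays at least the smaller of its initial value and $4\beta_-^2/L$. The trajectory remains in a compact subset of $\Omega$ and exists for all time.

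**Convergence.** We use two published results.

- A gradient trajectory of a real analytic function on an analytic Riemannian manifold converges to a critical point if it stays in a compact set [13].
- Let a $C^1$ map from a manifold to itself have an everywhere invertible differential. Then the initial points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set [14, Thm. 2].

Since $\partial_\beta F=0$ at $\beta(B)$, Algorithm 1 is the gradient flow of $\tilde F(B)=F(\beta(B),B)$. This function is analytic on $\Omega$, so the flow converges to a critical point $B_\infty\in\Omega$.

Apply the second result to the time-one map, whose differential at a critical point is $\exp(-\operatorname{Hess}\tilde F)$. For almost every initialization, we obtain $\operatorname{Hess}\tilde F(B_\infty)\succeq0$.

Finally, $F(\beta(B_\infty),\cdot)\ge\tilde F$, with equality at $B_\infty$. Hence $B_\infty$ is second-order stationary, and Proposition 2 applies. ∎

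## Appendix E: Proof of Proposition 4

Let $u$ be a leading unit eigenvector of $D$. By Proposition 1 with $n=1$, a single neuron has risk at least $R_1=\operatorname{Tr}\Sigma-\frac2\pi D_1^2$. This value is attained at $b=u$ and $a^*=\frac2\pi D_1u$. For large $L$, set

$$
b_1=\dots=b_n=u,\qquad a_1=\dots=a_{n-1}=Lu,\qquad a_n=a^*-(n-1)Lu .
$$

This network has risk $R_1$.

Consider any $(A',B')$ with $\sum_i\|a_i'-a_i\|\le1$. Let $s_i=\sigma(\langle b_i',g\rangle)$. We compare its output $\hat x=\sum_ia_i's_i$ with the single-neuron output $\hat x_1=(\sum_ia_i')s_n$.

If all the signs agree, then $\hat x=\hat x_1$. Otherwise, the nonzero terms of $\sum_{i<n}(s_i-s_n)$ have a common sign, so this sum has modulus at least $2$. With $N=2(\|a^*\|+1)$, we get

$$
\|\hat x\|\ge2L-N,\qquad\|\hat x_1\|\le N .
$$

Both outputs depend only on the direction of $g$. Conditionally on that direction, the mean of $\|x\|$ is at most $D_1\sqrt d$. The conditional mean of $\|x-\hat x\|^2-\|x-\hat x_1\|^2$ is therefore at least

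$$
\big(\|\hat x\|+\|\hat x_1\|\big)\big(\|\hat x\|-\|\hat x_1\|-2D_1\sqrt d\big).
$$

When the signs disagree, this is nonnegative for $L\ge N+D_1\sqrt d$. Hence $R(A',B')\ge\mathbb E\|x-\hat x_1\|^2\ge R_1$. ∎

## References

[1] G. Zalcberg and A. Wiesel, "Fair principal component analysis and filter design," arXiv:2002.06557, 2020.

[2] A. Shevchenko, K. Kögler, H. Hassani, and M. Mondelli, "Fundamental limits of two-layer autoencoders, and achieving them with gradient methods," *ICML*, 2023. arXiv:2212.13468.

[3] P. Baldi and K. Hornik, "Neural networks and principal component analysis: Learning from examples without local minima," *Neural Networks*, 1989.

[4] M. Refinetti and S. Goldt, "The dynamics of representation learning in shallow, non-linear autoencoders," *ICML*, 2022.

[5] K. Kögler, A. Shevchenko, H. Hassani, and M. Mondelli, "Compression of structured data with autoencoders: Provable benefit of nonlinearities and depth," *ICML*, 2024.

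[6] A. Khare, "Sharp nonzero lower bounds for the Schur product theorem," *Proc. Amer. Math. Soc.*, 2021.

[7] J. J. Benedetto and M. Fickus, "Finite normalized tight frames," *Adv. Comput. Math.*, 2003.

[8] P. Mianjy, R. Arora, and R. Vidal, "On the implicit bias of dropout," *ICML*, 2018.

[9] R. W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems," *Linear Algebra Appl.*, 1991.

[10] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM J. Optim.*, 2010.

[11] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality," *COLT*, 2017.

[12] K. Fukumizu and S. Amari, "Local minima and plateaus in hierarchical structures of multilayer perceptrons," *Neural Networks*, 2000.

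[13] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Bologna, 1984.

[14] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, 2019.
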